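# Decoy Folds and Hidden Contacts: Limits of Partial Correlation for Potts Models on a Prescribed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. (2026) predict residue contacts by testing block partial correlations in a one-hot encoded sequence alignment. We ask what these partial correlations reveal about direct couplings when the sequences follow a Potts model exactly and the sample size is unlimited. Fix any 2-connected contact graph. With a large enough alphabet, every positive array is exactly the array of population Wilks scores of a Potts model on that graph. Five letters suffice to order the scores by the distances in any prescribed three-dimensional fold. If the graph comes from a cubic lattice fold, six letters suffice to rank every non-contact above every contact. These models use rare letters and strong couplings. A second construction has uniform letter frequencies and controls exact zeros. Any two graphs that share a 3-connected spanning subgraph are the contact graph and the partial correlation graph of one Potts model with arbitrarily weak couplings. Its alphabet grows with the graphs, which is unavoidable in general. Conversely, for a 2-connected contact graph with sufficiently weak couplings, the shared subgraph must be 2-connected.

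## 1 Introduction

Residues that touch in a folded protein constrain each other's mutations, and a multiple sequence alignment (MSA) records the resulting dependence. Dependence also travels along chains of contacts, so direct coupling must be separated from indirect coupling. Direct Coupling Analysis (Morcos et al., 2011) defines a direct coupling as a nonzero interaction in a Potts model. Its mean-field version and PSICOV (Jones et al., 2012) score pairs of positions through the inverse covariance matrix of the one-hot encoded MSA.

Yang et al. (2026) made this approach inferential. Their method, CATParc, regresses two positions on all the others and applies a Wilks statistic to the residuals. They derive its null distribution, note that the partial correlation graph can be recovered under a minimal signal condition, and interpret the edges of that graph as contacts.

Better estimators and sharper calibration can improve inference about partial correlations. Their benefit for contact prediction is limited by what the population partial correlations say about the couplings. Loh and Wainwright (2013) proved that the partial correlation of two positions vanishes if at most one other position is needed to separate them. They and Tao et al. (2021) also gave small Ising models with spurious nonzero partial correlations. These results leave open how far the two notions can disagree on a given contact graph. We study this question with the contact graph prescribed in advance.

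### 1.1 Data format and the Potts model

Let $V=\{1,\dots,m\}$ be the positions. Each has a finite alphabet containing a reference letter $0$. For proteins there are $21$ letters, including the gap. The $N$ sequences are independent copies of $X=(X_1,\dots,X_m)$, where

$$
\mathbb P(X=x)\propto\exp\Big\{\sum_i h_i(x_i)+\sum_{i<j}J_{ij}(x_i,x_j)\Big\},\qquad J_{ij}(0,\cdot)=J_{ij}(\cdot,0)=0. \tag{1.1}
$$

All parameters are finite, and the distribution determines $J$. The **contact graph** is $G=\{ij:J_{ij}\ne0\}$. We write $\|J\|=\max|J_{ij}(a,b)|$.

Graphs have vertex set $V$ and are identified with their edge sets. A graph is $k$-connected if $m>k$ and deleting fewer than $k$ vertices never disconnects it. For example, when $m>k$, any graph containing all backbone pairs $|i-j|\le k$ is $k$-connected.

### 1.2 The population target of the test

Let $\mathbf Z$ be the one-hot encoding of $X$ with the reference letters dropped. Put $\mathbf\Sigma=\operatorname{Cov}(\mathbf Z)$ and $\mathbf\Omega=\mathbf\Sigma^{-1}$, partitioned by position. The **partial correlation graph** is $H=\{ij:\mathbf\Omega_{ij}\neq0\}$. It is also the additive conditional independence graph of Li et al. (2014) and Tao et al. (2021).

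Let $\eta_1,\eta_2,\dots$ be the canonical correlations between the residuals of $\mathbf Z_i$ and $\mathbf Z_j$ after linear regression on the other positions. The **score** of the pair is

$$
W_{ij}=-\sum_\ell\log(1-\eta_\ell^2)=\log\frac{\det\mathbf\Omega_{ii}\,\det\mathbf\Omega_{jj}}{\det\mathbf\Omega_{\{i,j\},\{i,j\}}}. \tag{1.2}
$$

It is positive exactly on $H$. For a fixed model, the CATParc statistic satisfies $T_{i,j}/N\to W_{ij}$ in probability (Supplement A). Statements about $N\to\infty$ below keep the model fixed.

### 1.3 Limits on contact prediction

We make three contributions. (1) On every 2-connected contact graph, all positive score arrays are attained when the alphabet is large enough. (2) Small alphabets already produce the ranking of an arbitrary decoy fold and, under a coloring condition, an area under the ROC curve (AUC) of zero. (3) Outside a common 3-connected spanning subgraph, the exact edge sets of $G$ and $H$ can be chosen independently. This holds with uniform letter frequencies and arbitrarily weak couplings, on an alphabet that grows with the graphs.

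### 1.4 Organization

Section 2 treats scores and rankings, and Section 3 treats exact zeros. Section 4 compares the results with earlier work, and Section 5 discusses their scope. All proofs are in the supplementary materials that follow.

## 2 Scores on a prescribed contact graph

### 2.1 Background and construction

The biconnected components of a graph are its bridges and its maximal 2-connected subgraphs. The following known fact forces $W_{ij}=0$ when $i$ and $j$ share no such component.

**Proposition 1** (Loh and Wainwright, 2013). *Partition $V$ into $A,S,B$ with $|S|\le1$. If $G$ has no edge between $A$ and $B$, then $\mathbf\Omega_{AB}=0$.*

Inside a 2-connected graph, we choose couplings that make three kinds of sequences dominate: the all-zero consensus, its single mutants, and the other constant sequences. Their leading-order probabilities can be set without reference to $G$. This gives the following limit.

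**Proposition 2.** *Let $G$ be 2-connected and $d\ge1$. Let $\mathcal Y$ be the set of $y\in(0,\infty)^{m\times d}$ with $\sum_i y_{i\ell}/(1+y_{i\ell})<1$ for every $\ell$. There are Potts models $P_{y,t}$ on $d+1$ letters, continuous in $y\in\mathcal Y$, such that*

$$
W_{ij}(P_{y,t})\longrightarrow-\sum_{\ell=1}^d\log(1-y_{i\ell}y_{j\ell})\qquad\text{as }t\downarrow0. \tag{2.1}
$$

*On each compact subset of $\mathcal Y$, the convergence is uniform and the contact graph equals $G$ for all small $t$.*

### 2.2 Main results on the scores

**Theorem 1.** *Let $G$ be any graph. Let $w_{ij}>0$ when $i$ and $j$ share a biconnected component, and $w_{ij}=0$ otherwise. Then some Potts model with contact graph $G$ has $W_{ij}=w_{ij}$ for all $i<j$.*

*If $G$ is 2-connected, $\binom m2+1$ letters suffice. In that case, any alphabet size $q$ that suffices for all $w$ satisfies*
$$m(q-1)+|G|(q-1)^2\ge\binom m2 .$$

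Together with Proposition 1, this determines the closure of the attainable score arrays for every graph when alphabets are unrestricted. In particular, any two 2-connected graphs on $V$ can have identical scores.

In practice, pairs are ranked and the top ones are reported. Rankings can be manipulated with far fewer letters.

**Theorem 2.** *Let $G$ be 2-connected. In each case below, there is a Potts model with contact graph $G$ that has the stated property.*

*(a) For any $z_1,\dots,z_m\in\mathbb R^3$, with five letters, $\|z_i-z_j\|<\|z_{i'}-z_{j'}\|$ implies $W_{ij}>W_{i'j'}$.*

*(b) Suppose that $G=\{ij:\|z_i-z_j\|\le R\}$ for some points in $\mathbb R^3$, and that $G$ has a proper coloring with $k$ colors. With $4k-2$ letters, every non-contact has a larger score than every contact.*

*(c) With $m+1$ letters, the scores follow any prescribed strict ordering of the pairs.*

The fold in (a) need not be related to $G$. As $N\to\infty$, CATParc orders the pairs by their distances in this decoy, with probability tending to one.

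This gives a lower bound for any rule that uses only the ranking. Take a decoy with distinct distances. The limiting ranking is then the same for every 2-connected $G$. Among $M$ such candidate graphs, the rule's worst-case limiting probability of correct recovery is at most $1/M$.

In (b), provided a non-contact exists, the AUC is zero with probability tending to one. Nearest-neighbor graphs of cubic lattice folds, backbone included, are bipartite, so six letters suffice when they are 2-connected. The protein alphabet suffices whenever $k\le5$.

**Remark 1.** Splitting a letter at random into several letters changes neither $G$ nor $W$. The examples with fewer than $21$ letters therefore also exist with exactly $21$.

## 3 Exact zeros of the partial correlations

Theorem 1 makes all scores on a 2-connected graph positive. The null hypothesis of CATParc is an exact zero, which requires an entire matrix block to vanish.

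### 3.1 A four-letter example

Let $G$ be the complete graph on four positions. A letter at $i$ consists of three signs $\sigma_{i,f}$, one for each incident edge $f$, with product one. Fix $0<\theta<1$ and let

$$
\mathbb P(X=x)\propto\prod_{f=ij}(1+\theta_f\sigma_{i,f}\sigma_{j,f}),\qquad \theta_{12}=-\theta^5,\quad \theta_f=\theta\ \ (f\neq12).
$$

By (D.1) below, all letter frequencies are $1/4$ and $H=G\setminus\{12\}$.

The missing contact can be strong. At $\theta=0.9$, the conditional odds ratio of its two signs is about $1/15$, whatever the other positions contain. Nevertheless, Theorem 1 of Yang et al. (2026) implies that their test rejects at this contact with limiting probability equal to its nominal level.

### 3.2 Main results on the zero pattern

**Theorem 3.** *Let $K\subseteq G$ be 3-connected, and let $w_{ij}\ge0$ be arbitrary for $ij\notin K$. There is a Potts model on finite alphabets, with contact graph $G$ and uniform letter frequencies, such that $W_{ij}=w_{ij}$ off $K$ and $W_{ij}>0$ on $K$. Whenever $w_{ij}=0$, the variables $X_i$ and $X_j$ are also independent.*

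Take $K$ to be the pairs with $|i-j|\le3$. The long-range contacts and the long-range scores, zeros included, can then be specified separately. Mutual information also vanishes at each hidden contact.

The alphabets in Theorem 3 may be exponentially large. If only the zero pattern is prescribed, they can be much smaller and the couplings can be weak.

**Theorem 4.** *Let $G$ be 2-connected with maximum degree $\Delta$.*

*(a) Let $H_0$ be a graph such that either $G\cap H_0$ is 3-connected or $H_0\supseteq G$. For every $\delta>0$, there is a Potts model with contact graph $G$, partial correlation graph $H_0$ and $\|J\|\le\delta$. It has $4^\Delta(|G\cup H_0|+1)$ equally frequent letters at each position.*

*(b) There is a universal $c>0$ such that every Potts model with contact graph $G$ and $\|J\|\le c\Delta^{-4}$ has $G\cap H$ 2-connected. This holds for all alphabets and all fields $h$.*

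At sufficiently weak coupling, then, the correctly represented contacts form a 2-connected spanning graph. The case $H_0\supseteq G$ shows that this conclusion cannot be raised to 3-connectivity.

**Remark 2.** For graphs of bounded degree, part (a) uses $O(m)$ letters. Polynomial growth cannot be avoided. Let $m$ be even and $G=\{ij:|i-j|\le3\}$, and let $H_0$ add the hairpin pairs $\{i,m+1-i\}$. Any realization with $q$ letters has $q^3\ge m/2-2$ (Supplement E).

## 4 Comparison with earlier results

Loh and Wainwright (2013) show that the inverse covariance matrix respects graphs with singleton separators, and that it can fail to respect a four-cycle. Tao et al. (2021) give sufficient conditions for agreement in symmetric Ising models, and a five-node counterexample. In both counterexamples, the spurious entries are much smaller than those at the true edges. These papers, and Zhou and Zhang (2026), restore a connection with conditional independence by adding interaction features. Our results keep the features used by CATParc, apply to a prescribed graph, and control scores, rankings and exact zeros.

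Bento and Montanari (2009) proved that several graph selection methods fail on particular Ising families at strong coupling. Nguyen and Berg (2012) explained low-temperature failures of mean-field inversion through coexisting states. Proposition 2 uses a related mechanism, with coupling strengths taken from the spanning tree polytope of Edmonds (1971).

Section 3 uses the classical high-temperature expansion and the construction of pairwise independent variables by parity constraints. Sending shares of a bit along disjoint paths is familiar from secure message transmission (Dolev et al., 1993). To our knowledge, the realization theorems obtained from these tools are new.

## 5 Conclusions and discussions

A guarantee for contact prediction from partial correlation scores needs assumptions on the model parameters. Knowing that the contact graph is sparse or geometric is not enough, since Theorem 2 applies to each 2-connected graph separately.

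These are worst-case results. They do not contradict the null distribution derived by Yang et al. (2026) or the accuracy they observe on real families. The models of Section 2 have rare letters and strong couplings, and the sample size needed to approach their population scores may be very large. We do not claim that another method would find their contacts from a small sample.

The description of exact zero patterns is incomplete. We have not settled the case in which some contacts are hidden and $G\cap H$ is 2-connected but not 3-connected. We also do not know whether strong couplings can make $G\cap H$ exactly empty for a nonempty $G$.

## SUPPLEMENTARY MATERIALS

### A. Preliminary facts

The residual covariance of a pair is $(\mathbf\Omega_{\{i,j\},\{i,j\}})^{-1}$. The Schur determinant formula then gives the second equality in (1.2).

Thus $W$ is a smooth function of $\mathbf\Sigma\succ0$. It is unchanged by scaling $\mathbf\Sigma$ or by changing the basis of the centered functions at any position. It is additive over direct sums of covariance matrices. Splitting a letter only adds centered functions that are uncorrelated with all the others, which proves Remark 1.

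For Proposition 1, every function of $X_S$ is affine in $\mathbf Z_S$. The residual covariance of $\mathbf Z_A$ and $\mathbf Z_B$ after regression on $\mathbf Z_S$ is therefore $\mathbb E\operatorname{Cov}(\mathbf Z_A,\mathbf Z_B\mid X_S)=0$. Block inversion gives $\mathbf\Omega_{AB}=0$.

Finally, fix a model. The sample covariance has a positive definite limit, and the group Lasso penalties in CATParc tend to zero. Its convex objectives converge to strictly convex population objectives, so the fitted coefficients and residual covariances converge. Hence $T_{i,j}/N\to W_{ij}$ in probability.

### B. Proof of Proposition 2

**Lemma 1.** *Let $G$ be 2-connected and $\kappa=1/(2|G|)$. There are $b_e>0$, $e\in G$, such that $b(S)=\sum_{e\in G,\,e\subseteq S}b_e$ satisfies $b(V)=m-1$ and*

$$
b(S)\le|S|-1-\kappa\qquad(2\le|S|\le m-1).
$$

*Proof.* For each ordered adjacent pair $(v,w)$, take a spanning tree of $G-v$ and add the edge $vw$. Let $b_e$ be the fraction of these $2|G|$ trees that contain $e$. Then $b_e>0$ and $b(V)=m-1$.

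Each tree has at most $|S|-1$ edges inside $S$. Choose an edge $vw$ with $v\in S$ and $w\notin S$. In its tree, $v$ has no neighbor in $S$, so that tree has at most $|S|-2$ edges inside $S$. ∎

Given $y\in\mathcal Y$, put

$$
A_\ell=\Big(1-\sum_i\frac{y_{i\ell}}{1+y_{i\ell}}\Big)^{-1},\qquad a_{i\ell}=\frac{A_\ell\,y_{i\ell}}{1+y_{i\ell}},\qquad c_\ell=\Big(\prod_i a_{i\ell}\Big)^{1/(m-1)}.
$$

Then $A_\ell=1+\sum_i a_{i\ell}$ and $a_{i\ell}/(A_\ell-a_{i\ell})=y_{i\ell}$. Define $P_{y,t}$ on the letters $0,\dots,d$ by

$$
h_i(\ell)=\log(t/a_{i\ell}),\qquad J_e(\ell,\ell)=b_e\log(c_\ell/t)\qquad(\ell\ge1,\ e\in G),
$$

with all other parameters zero. Its contact graph is $G$ when $t<\min_\ell c_\ell$.

Consider the unnormalized weights. The zero sequence has weight $1$. Its single mutant with letter $\ell$ at $i$ has weight $t/a_{i\ell}$. The constant sequence $(\ell,\dots,\ell)$ has weight $t$.

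In general, with $S_\ell=\{i:x_i=\ell\}$, the weight is a constant times $t$ raised to the power $\sum_{\ell\ge1}(|S_\ell|-b(S_\ell))$. Each nonempty $S_\ell$ contributes at least $1$ to this sum. It contributes at least $1+\kappa$ unless it is a singleton or $V$. All remaining sequences therefore have weight $O(t^{1+\kappa})$.

The normalizing constant is $1+O(t)$, and $\mathbb E\mathbf Z=O(t)$. Grouping coordinates by letter gives

$$
t^{-1}\mathbf\Sigma=\bigoplus_{\ell=1}^d\Big(\operatorname{diag}(1/a_{i\ell})_{i\in V}+\mathbf 1\mathbf 1^T\Big)+O(t^\kappa),
$$

uniformly on compact subsets of $\mathcal Y$. The inverse of the $\ell$th summand is $\operatorname{diag}(a_\ell)-a_\ell a_\ell^T/A_\ell$, where $a_\ell=(a_{i\ell})_i$. Its squared partial correlation at $ij$ is

$$
\frac{a_{i\ell}a_{j\ell}}{(A_\ell-a_{i\ell})(A_\ell-a_{j\ell})}=y_{i\ell}y_{j\ell}.
$$

Scale invariance, continuity and additivity of $W$ give (2.1). ∎

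### C. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** First let $G$ be 2-connected. Index the nonzero letters by pairs of positions. For $s$ in the box $\mathcal B=\prod_{i<j}[w_{ij}/2,\,3w_{ij}/2]$, put

$$
y_{v,ij}(s)=\begin{cases}(1-e^{-s_{ij}})^{1/2},&v\in\{i,j\},\\ \varepsilon,&\text{otherwise.}\end{cases}
$$

Since $2y/(1+y)<1$ for $y<1$, these arrays form a compact subset of $\mathcal Y$ when $\varepsilon$ is small. The limit (2.1) equals $s_{ij}+O(\varepsilon)$, uniformly on $\mathcal B$.

Choose $\varepsilon$ and then $t$ so small that all the contact graphs equal $G$ and the continuous map $F(s)=W(P_{y(s),t})$ satisfies

$$
\|F(s)-s\|_\infty\le\tfrac12\min_{i<j}w_{ij}\qquad(s\in\mathcal B).
$$

Then $s\mapsto w+s-F(s)$ maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, at which $F(s)=w$.

For the lower bound, Remark 1 lets us assume exactly $q$ letters at each position. The scores are then a smooth function of $m(q-1)+|G|(q-1)^2$ parameters. If this number is less than $\binom m2$, the image has measure zero.

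For general $G$, realize the required scores independently on each biconnected component. On a bridge, use two signs with correlation $(1-e^{-w_{ij}})^{1/2}$. At an isolated vertex, use an independent sign. Let the letter at a position be the tuple of its component letters.

At each position, use a basis of products of orthonormal functions of these coordinates. Two positions share at most one component. A product with centered factors from two components is therefore uncorrelated with every function of any other position. Hence $\mathbf\Sigma$ is the direct sum of the component covariances and an identity matrix, and the scores are $w$. ∎

**Lemma 2.** *Let $G$ be 2-connected, $\zeta_i\in\mathbb R^r$ and $\beta_i\in\mathbb R$. Put $F_{ij}=\beta_i+\beta_j+\langle\zeta_i,\zeta_j\rangle$. Some Potts model with contact graph $G$ and $r+2$ letters has $W_{ij}>W_{i'j'}$ whenever $F_{ij}>F_{i'j'}$.*

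*Proof.* Identify $\mathbb R^r$ with the orthogonal complement of $u=\mathbf 1/\sqrt{r+1}$ in $\mathbb R^{r+1}$. For small $\varepsilon$, the vectors $\xi_i=(1+\varepsilon^2\beta_i)u+\varepsilon\zeta_i$ have positive entries, and

$$
\langle\xi_i,\xi_j\rangle=1+\varepsilon^2F_{ij}+\varepsilon^4\beta_i\beta_j .
$$

For small $\lambda>0$, the array $y_i=\lambda\xi_i$ lies in $\mathcal Y$, and the limit (2.1) is $\lambda^2\langle\xi_i,\xi_j\rangle+O(\lambda^4)$. Choose $\varepsilon$, then $\lambda$, then $t$ small enough to preserve the finitely many strict inequalities. ∎

**Proof of Theorem 2.** For (a), take $\zeta_i=z_i$ and $\beta_i=-\|z_i\|^2/2$. Then $F_{ij}=-\|z_i-z_j\|^2/2$.

For (b), let $c(i)$ be the color of $i$. Choose the vertices $s_1,\dots,s_k\in\mathbb R^{k-1}$ of a regular simplex, with $\|s_a\|^2=k-1$ and $\langle s_a,s_b\rangle=-1$ for $a\ne b$. Fix $C>\max(R,\max_i\|z_i\|)$, and take

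$$
\zeta_i=(z_i,C)\otimes s_{c(i)}\in\mathbb R^{4(k-1)},\qquad\beta_i=\|z_i\|^2/2 .
$$

Pairs of equal color are non-contacts and have $F_{ij}\ge0$. All other pairs have $F_{ij}=\|z_i-z_j\|^2/2-C^2$. Thus $F_{ij}\le R^2/2-C^2$ holds exactly for the contacts.

For (c), take a symmetric matrix whose off-diagonal entries have the required order. Subtract its smallest eigenvalue from the diagonal. The result is the Gram matrix of vectors $\zeta_i\in\mathbb R^{m-1}$. Apply Lemma 2 with $\beta=0$. ∎

### D. Proof of Theorem 3

Let $L$ be a 3-connected graph. A **parity system** on $L$ gives each position a vector $y_i=(\sigma_{i,f})_{f\in L,\,f\ni i}$ of signs with product one. We write $\mathbb E_0$ for expectation when the $y_i$ are independent and uniform.

The characters, meaning products of these signs, form an orthonormal basis at each position. Since degrees are at least three, the signs $\sigma_{i,f}$ at one position are distinct nonconstant characters. Put $\chi_{ij}=\sigma_{i,ij}\sigma_{j,ij}$ for $ij\in L$, and $\chi_{ij}=1$ for $ij\notin L$.

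**Lemma 3.** *For $i\neq j$ and $F\subseteq L\setminus\{ij\}$,*

$$
\mathbb E_0\Big[\prod_{f\in F}\chi_f\,\Big|\,y_i,y_j\Big]=\begin{cases}1,&F=\emptyset,\\ \chi_{ij},&F=L\setminus\{ij\},\\ 0,&\text{otherwise.}\end{cases}
$$

*Proof.* Averaging over $y_v$ gives zero unless $F$ contains all or none of the edges at $v$. Since $L-\{i,j\}$ is connected, the same alternative must hold at every $v\notin\{i,j\}$. Every edge other than $ij$ has such an endpoint, so $F$ is empty or full. In the full case, the parity constraints reduce the remaining signs at $i$ and $j$ to $\chi_{ij}$. ∎

Consider the Potts model proportional to $\prod_{f\in L}(1+\theta_f\chi_f)$, with $|\theta_f|<1$. Expand the product and apply Lemma 3. Relative to the uniform law, the density of $(y_i,y_j)$ is $1$ when $ij\notin L$. For $f=ij\in L$, it is

$$
1+\rho_f\chi_f,\qquad \rho_f=\frac{\theta_f+\prod_{f'\ne f}\theta_{f'}}{1+\prod_{f'}\theta_{f'}}. \tag{D.1}
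$$

The marginals are thus uniform. In the character basis, the covariance is a direct sum of an identity matrix and one $2\times2$ block for each edge. In Section 3.1, this gives $\rho_{12}=0$ and $\rho_f=(\theta-\theta^9)/(1-\theta^{10})>0$ on the other edges.

To prove Theorem 3, form one independent layer for each pair $e\notin K$, using $L=K\cup\{e\}$. Set $\theta_f=\tau^{1/|K|}$ on $K$, so that $\rho_e=(\theta_e+\tau)/(1+\theta_e\tau)$. Let $\rho=(1-\exp(-w_e))^{1/2}$.

- If $e\notin G$, take $\theta_e=0$ and $\tau=\rho$.
- If $e\in G$, take any $\tau\in(0,1)\setminus\{\rho\}$ and $\theta_e=(\rho-\tau)/(1-\rho\tau)\neq0$.

In both cases $\rho_e=\rho$. For each edge of $K$, add a further independent layer consisting of two uniform signs with correlation $1/2$. Let $X_i$ be the tuple of all layers at $i$. The contact graph is $G$, and the marginals are uniform.

Correlations of characters multiply across layers. Nonconstant characters at $i$ and $j$ can be correlated only if, in each layer, their factors are both constant or are the two signs attached to $ij$. A nonconstant character of this form determines $j$.

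Hence $\mathbf\Sigma$ is again a direct sum of blocks of size at most two. Each edge of $K$ has a block with correlation $1/2$. A pair $e\notin K$ occurs only in its own layer, so $W_e=-\log(1-\rho^2)=w_e$. If $\rho=0$, its joint density is uniform. ∎

### E. Proofs of Theorem 4(a) and Remark 2

**Step 1: combining gadgets.** Put $K=G\cap H_0$. Let $\mathcal M=(G\cup H_0)\cup\{0\}$ be a set of modes, and let $\pi=1/|\mathcal M|$. A letter is a pair $(a_i,y_i)\in\mathcal M\times\{\pm1\}^{2\Delta}$. As before, $\mathbb E_0$ refers to independent uniform $y_i$.

For each mode $e$, we choose functions $g^e_{ij}(y_i,y_j)$, called a gadget. They have absolute value less than one, and $g^0=0$. The model is proportional to

$$
\prod_{i<j}\Big(1+\sum_e\mathbf 1\{a_i=a_j=e\}\,g^e_{ij}(y_i,y_j)\Big). \tag{E.1}
$$

Take the reference letter in mode $0$. Then $J_{ij}$ is the logarithm of the corresponding factor.

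For $S\subseteq V$, write $\Phi^e_S=\prod_{ij\subseteq S}(1+g^e_{ij})$. Call the gadget **neutral** if $\mathbb E_0[\Phi^e_S\mid y_i]=1$ for every $S$ and every $i\in S$.

Given the modes, (E.1) equals $\prod_e\Phi^e_{\{i:a_i=e\}}$. If all gadgets are neutral, the modes are therefore independent and each letter is uniform. Relative to the uniform law, the pair density is $1+\sum_e\mathbf 1\{a_i=a_j=e\}k^e_{ij}$, where

$$
k^e_{ij}=\mathbb E_S\,\mathbb E_0[\Phi^e_S\mid y_i,y_j]-1 .
$$

Here $S$ contains $i$ and $j$, and contains each other position independently with probability $\pi$. By neutrality, $k^e_{ij}$ is centered in each argument.

Use the orthonormal basis consisting of centered functions of the mode and the functions $\pi^{-1/2}\mathbf 1\{a_i=e\}\phi(y_i)$, where $\phi$ is a nonconstant character. In this basis,

$$
\mathbf\Sigma=\mathbf I\oplus\bigoplus_e\mathbf\Sigma^e .
$$

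Each $\mathbf\Sigma^e$ has identity diagonal blocks and off-diagonal entries $\pi\,\mathbb E_0[k^e_{ij}\,\phi(y_i)\phi'(y_j)]$. Consequently, $H$ is the union of the partial correlation graphs $H^e$ of these summands.

**Step 2: an edge $e=uv\in K$.** Use one sign at each end and put $g^e_{uv}=\theta\sigma_u\sigma_v$, with $\theta>0$ small. This gadget is neutral, and $H^e=\{e\}$. Here and below, unspecified functions are zero and surplus signs are unused.

**Step 3: a false contact $e=uv\in H_0\setminus G$.** Under either hypothesis, $K$ is 2-connected. It therefore contains two internally disjoint paths from $u$ to $v$, of lengths $d_1$ and $d_2$. Put $g^e_{ij}=\theta\sigma_i\sigma_j$ on the first and $g^e_{ij}=\theta\sigma_i'\sigma_j'$ on the second, using separate signs.

In the expansion of $\Phi^e_S$, a nonempty subset of either path has at least two vertices of odd degree. This proves neutrality.

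Conditioning on two positions retains only the subpaths between them. Along each path, the corresponding signs thus have covariance $(\pi\theta)^{\text{distance}}$, a matrix with tridiagonal inverse. The only other correlated characters are $\sigma_u\sigma_u'$ and $\sigma_v\sigma_v'$. Their covariance is $\pi^{d_1+d_2-1}\theta^{d_1+d_2}\neq0$. Hence $e\in H^e\subseteq K\cup\{e\}$.

**Step 4: a hidden contact $e\in G\setminus H_0$.** In this case $K$ is 3-connected. Use a parity system on $L=K\cup\{e\}$, with edge products $\chi_f$, and a separate one on $K$, with edge products $\chi'_f$. Together they need at most $2\Delta$ free signs per position. For small $\varepsilon>0$, set

$$
\tau=\frac{\varepsilon}{\pi^{m-2}(1-\varepsilon^2)},\qquad\tau'=\varepsilon\tau,\qquad\theta=\tau^{1/|K|},\qquad\theta'=(\tau')^{1/|K|},
$$

and define

$$
g^e_e=-\varepsilon\chi_e,\qquad g^e_f=\theta\chi_f+\theta'\chi'_f\quad(f\in K).
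$$

Expand all factors of $\Phi^e_S$ other than that of $ij$, and apply Lemma 3 to both systems. The edge sets used by the two systems are disjoint, so at most one is full. A full set requires $S=V$. With $I=\mathbf 1\{S=V\}$ and $i,j\in S$, we obtain

$$
\mathbb E_0[\Phi^e_S\mid y_i,y_j]=
\begin{cases}
1+I(\tau'-\varepsilon\tau),&ij\notin L,\\[2pt]
(1+\theta\chi_f+\theta'\chi_f')\big\{1+I(\tau'\chi'_f/\theta'-\varepsilon\tau\chi_f/\theta)\big\},&ij=f\in K,\\[2pt]
(1-\varepsilon\chi_e)\big\{1+I(\tau\chi_e+\tau')\big\},&ij=e.
\end{cases}
$$

In every case the constant term is $1+I(\tau'-\varepsilon\tau)=1$, and the other terms are centered in each argument. The gadget is therefore neutral, and $k^e_{ij}=0$ off $L$.

At $e$, averaging over $S$ makes the coefficient of $\chi_e$ equal to

$$
-\varepsilon+\pi^{m-2}\tau(1-\varepsilon^2)=0 .
$$

So $k^e_e=0$ as well. For $f\in K$, the kernel $k^e_f$ is a linear combination of $\chi_f$, $\chi_f'$ and $\chi_f\chi_f'$. Different edges involve different characters at a common endpoint. Hence $\mathbf\Sigma^e$ is a direct sum of blocks of size at most two, and $H^e\subseteq K$.

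Steps 2–4 give $H=H_0$. The couplings are nonzero exactly on $K\cup(G\setminus H_0)=G$. They can be made arbitrarily small by decreasing $\theta$ in Steps 2–3 and $\varepsilon$ in Step 4. ∎

**Proof of Remark 2.** We may assume $m\ge8$. Let $A$ and $B$ be the two halves of the chain. They are independent given the last three positions of $A$, so $\operatorname{rank}\mathbf\Sigma_{AB}\le q^3-1$. The same bound holds for $\mathbf\Omega_{AB}=-\mathbf\Sigma_{AA}^{-1}\mathbf\Sigma_{AB}\mathbf\Omega_{BB}$.

Each block row $i\le m/2-3$ of this matrix has exactly one nonzero block, and these blocks lie in distinct columns. Its rank is therefore at least $m/2-3$. ∎

### F. Proof of Theorem 4(b)

Fix the fields and let $\nu=\bigotimes_i\nu_i$, where $\nu_i\propto e^{h_i}$. Allow $J$ to be complex and supported on $G$, with $\|J\|<r_0=(400\mathrm e^2\Delta^2)^{-1}$.

**Step 1: uniform analyticity.** For a product probability measure $\mu$, write $\Xi(\mu)=\mathbb E_\mu\exp\sum_eJ_e$. This is the sum, over families of vertex-disjoint connected edge sets $\gamma$, of the products of the weights

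$$
w_\mu(\gamma)=\mathbb E_\mu\prod_{e\in\gamma}(\exp J_e-1).
$$

We use the following form of the Kotecký–Preiss criterion (Kotecký and Preiss, 1986; Friedli and Velenik, 2017, Theorem 5.4).

> Suppose that $|w_\mu|\le\bar w$ and $\sum_{\gamma\ni v}\bar w(\gamma)\mathrm e^{|V(\gamma)|}\le1$ for every vertex $v$. Then $\Xi(\mu)=\exp\sum_C\varphi(C)\prod_{\gamma\in C}w_\mu(\gamma)$. The sum is over clusters $C$, meaning finite sequences of connected edge sets with connected union. The coefficients $\varphi(C)$ do not depend on the weights, and $\sum_{C\ni v}|\varphi(C)|\prod_{\gamma\in C}\bar w(\gamma)\le1$ for every $v$.

At most $\Delta^{2n}$ connected sets of $n$ edges contain a given vertex, and each has at most $2n$ vertices. We may therefore take $\bar w(\gamma)=(2\mathrm e^2\Delta^2)^{-|\gamma|}$. In fact,

$$
|w_\mu(\gamma)|\le(2r_0)^{|\gamma|}=100^{-|\gamma|}\,\bar w(\gamma).
$$

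Let $\nu^{ia}$ be $\nu$ with coordinate $i$ fixed at $a$, and define $\nu^{ia,jb}$ similarly. The marginals and the centered pair densities extend holomorphically as

$$
p_i(a)=\nu_i(a)\frac{\Xi(\nu^{ia})}{\Xi(\nu)},\qquad 1+g_{ij}(a,b)=\frac{\Xi(\nu^{ia,jb})\,\Xi(\nu)}{\Xi(\nu^{ia})\,\Xi(\nu^{jb})}\quad(i\neq j).
$$

Set $g_{ii}=0$. In the first ratio, clusters missing $i$ cancel. In the second, clusters missing either $i$ or $j$ cancel. A cluster with $n$ edges, counted with multiplicity, has at most $2n$ vertices. Hence

$$
\sum_a|p_i(a)|\le\mathrm e^{0.02}<2,\qquad\sum_j\|\log(1+g_{ij})\|_\infty\le4\max_{n\ge1}2n\,100^{-n}=0.08 .
$$

In particular, $\sum_j\|g_{ij}\|_\infty\le1/4$.

Define $(g*g')_{ij}(a,b)=\sum_{v,c}g_{iv}(a,c)p_v(c)g'_{vj}(c,b)$ and $\omega=\sum_{n\ge1}(-1)^ng^{*n}$. This series converges uniformly. Each entry of $\omega$ is holomorphic in $J$ and is bounded by $\sum_n2^{n-1}4^{-n}<1$.

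For real $J$, the covariance operator on the centered functions in $\bigoplus_iL^2(p_i)$ is the identity plus the operator with kernel $g$. Its inverse is the identity plus the operator with kernel $\omega$. These kernels are centered in both arguments, so $ij\in H$ exactly when $\omega_{ij}\neq0$.

**Step 2: linearization.** Let $\Pi$ center a kernel in both arguments under $\nu$. At $J=0$ we have $g=0$, and differentiating the second ratio gives $Dg_e(0)[U]=\Pi U_e$. Thus $D\omega_e(0)[U]=-\Pi U_e$.

Let $f$ be any entry of $\omega$. Cauchy's estimate gives $|Df(J)[U]|\le2\|U\|/r_0$ when $\|J\|\le r_0/2$. Apply the Schwarz lemma to $\zeta\mapsto Df(\zeta J)[U]-Df(0)[U]$. For $\|J\|\le\delta\le r_0/2$, it gives

$$
|Df(J)[U]-Df(0)[U]|\le8\delta r_0^{-2}\|U\| .
$$

Integrating along a segment, for $\|J\|,\|J'\|\le\delta$ we get

$$
\|\omega_e(J)-\omega_e(J')+\Pi(J_e-J'_e)\|_\infty\le8\delta r_0^{-2}\|J-J'\|. \tag{F.1}
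$$

**Step 3: the strongest contact across a cut.** Take $\delta=r_0^2/64$, which has the form $c\Delta^{-4}$, and let $J$ be real with $\|J\|\le\delta$. Suppose $G\cap H$ is not 2-connected. Then there is a partition $A,S,B$, with $|S|\le1$ and $A,B$ nonempty, such that no edge of $G\cap H$ joins $A$ to $B$.

Since $G$ is 2-connected, it does have edges between $A$ and $B$. Let $J'$ be $J$ with these couplings removed. Choose one of these edges, $e$, with $\|J_e\|_\infty=\|J-J'\|>0$.

Now $\omega_e(J)=0$ because $e\notin H$, and $\omega_e(J')=0$ by Proposition 1. Also,

$$
J_e(a,b)=J_e(a,b)-J_e(a,0)-J_e(0,b)+J_e(0,0),
$$

and this alternating sum is unchanged when $J_e$ is replaced by $\Pi J_e$. Therefore (F.1) yields

$$
\|J_e\|_\infty\le4\|\Pi J_e\|_\infty\le32\delta r_0^{-2}\|J_e\|_\infty=\tfrac12\|J_e\|_\infty,
$$

a contradiction. ∎
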